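# Private Iterative Hard Thresholding Samples the Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differentially private stochastic gradient hard thresholding (DP-SGD-HT) adds Gaussian noise to a stochastic gradient step and keeps the $k$ largest coordinates. Existing analyses treat the noise as an error term. We ask what distribution the algorithm actually outputs, and prove that for small stepsizes it is the exponential mechanism on the nonconvex set of $k$-sparse vectors. The guarantee is non-asymptotic, holds in total variation, and covers nonconvex losses and every batch size. The iteration count is polynomial in $k$, $\log d$, the regularity constants, the inverse accuracy and the inverse Cheeger constant of the target. Consequently, the unmodified algorithm approaches the global optimum without restricted strong convexity or a relaxed sparsity level. For bounded losses, its last iterate is private after a burn-in period, with noise that does not grow with the number of iterations.

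*Keywords:* Sparse learning, differential privacy, Langevin algorithm, exponential mechanism

## 1. Introduction

Sparse learning seeks a model that uses few of the available features. Its basic form is the cardinality-constrained problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{z=1}^n f_z(x)\quad\text{subject to}\quad \|x\|_0\le k. \tag{1}$$

Liang, Tong, Ding, Pan and Bi [10] proposed DP-SGD-HT to solve (1) privately. It takes a gradient step of size $\eta$ with Gaussian noise of variance $\sigma^2$, and then applies hard thresholding (HT). Their analysis bounds the distance to a sparse solution under restricted strong convexity (RSC), and it requires $\sigma^2$ to be proportional to the number of iterations $T$.

The noise also has a second effect: it lets the support change. We therefore ask: **what is the law of the output of DP-SGD-HT?** A simple answer is not evident. The update is irreversible and discards $d-k$ coordinates at every step. Moreover, the support changes near the places where the feasible set branches, and there the noise is as large as the coordinates it replaces.

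We show that for small $\eta$ the output has density nearly proportional to $e^{-\beta f}$ on the $k$-sparse vectors, where

$$\beta=\frac{2}{\eta\sigma^2}.$$

This includes the relative weights of all $\binom dk$ supports.

**Table 1:** Guarantees for private HT. Here $\kappa_s$ is the restricted condition number and $k^*$ is the sparsity of the comparison vector. The quantities $Q$ and $\psi$ are defined in Section 3, and $\zeta$ is the total variation error.

| Algorithm | Reference | RSC | Sparsity | $\sigma^2$ grows with $T$ | Conclusion |
|---|---|---|---|---|---|
| DP-GD-HT | [19] | Yes | $k=\Omega(\kappa_s^2k^*)$ | Yes | Error bound, linear rate |
| DP-SGD-HT | [10] | Yes | $k=\Omega(\kappa_s^2k^*)$ | Yes | Error bound, linear rate |
| DP-SGD-HT, small $\eta$ | This work | No | $k=k^*$ | No | Output law, $T=\mathrm{poly}(Q/(\zeta\psi))$ |

The contributions are as follows.

- We prove a finite-time sampling guarantee for DP-SGD-HT with no Metropolis correction (Theorem 5.1). Given the regularity and Cheeger constants, the dimension enters only through $\log d$. To our knowledge, this is the first such guarantee for a Langevin algorithm projected onto the sparse vectors.
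- We deduce last-iterate privacy at a noise level independent of $T$ (Theorem 5.4), and near-optimality for Problem (1) itself (Theorem 5.5).
- For convex losses, we reduce the Cheeger constant to the conductance of single swaps between supports (Lemma 5.3). This gives polynomial time for a standard regression model (Theorem 6.1).

The polynomial has a large degree, and $\psi$ can be exponentially small, as one expects for an NP-hard problem. We do not claim a speedup under RSC.

Sections 2 and 3 cover related work and preliminaries. Section 4 studies the algorithm without gradients, and Section 5 proves the main results. Section 6 treats linear regression, and Section 7 concludes.

## 2. Related work

### 2.1. Differential privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in O]+\delta$ for all events $O$ and all datasets $S,S'$ that differ in one example.

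The exponential mechanism [13] was used for sparse regression in [8], and Roy, Wang and Tewari [16] implement it by a Metropolis chain on supports. Transferring privacy from a target law to an approximate sampler is standard [3, 20]. The convergent privacy bounds for projected noisy SGD in [1, 6] require a convex feasible set.

### 2.2. Optimization and sampling methods

Without noise, iterative HT at the usual stepsize needs $k=\Omega(\kappa_s^2k^*)$ in the worst case [11]. Langevin algorithms sample Gibbs measures of nonconvex losses on $\mathbb R^d$ [15]. The closest finite-time results with a projection are those of Bubeck, Eldan and Lehec [5] and Lamperski [9], both for convex sets. Schreck et al. [17] use thresholded Langevin proposals for variable selection, but they obtain the target law through a Metropolis correction.

Our picture of the small-stepsize dynamics comes from Walsh's Brownian motion [18] and its extensions to polyhedral complexes [4, 14], although we use no theorem about these processes. The proof also borrows square-root tilting of a kernel [22], summation of entropy dissipation [2], and the combination of kernel overlap with isoperimetry [12].

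## 3. Preliminaries

**Notations.** Let $1\le k<d$ and $\Sigma=\{x:\|x\|_0\le k\}$. The operator $\mathcal H_k$ keeps the $k$ entries of largest magnitude. The *magnitudes* of a vector are the absolute values of its nonzero entries. Let $\lambda$ be the sum of the Lebesgue measures on the coordinate subspaces $\mathbb R^A$ with $|A|=k$. The letters $C,c$ denote positive absolute constants, and $\mathbb I$ is an indicator.

We write TV for total variation distance, KL for relative entropy, and $\mathrm{Hel}^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Recall that $\mathrm{Hel}^2\le\int|d\nu-d\nu'|$, and that $\mathrm{TV}\le\mathrm{Hel}$ for probability measures. If two Markov kernels are within $a$ in $\mathrm{Hel}^2$ from every state, their $j$-th powers are within $ja$.

### 3.1. The exponential mechanism

The target law is $\pi(dx)\propto e^{-\beta f(x)}\lambda(dx)$.

**Definition 2.** The Cheeger constant $\psi$ is the largest number in $[0,1]$ such that

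$$\psi\,\inf_{t\in\mathbb R}\int|g-t|\,d\pi\le\int\|\nabla g\|\,d\pi$$

for all bounded Lipschitz $g:\Sigma\to\mathbb R$. The gradient is taken within each $\mathbb R^A$.

### 3.2. Assumptions

**Assumption 1.** $\|\nabla f_z(x)\|\le l$ for all $x$ and $z$.

**Assumption 2.** $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** There are $\mu,R>0$ such that $\langle\nabla f(x),x\rangle\ge\mu\|x\|$ for all $x\in\Sigma$ with $\|x\|\ge R$.

Assumption 1 is the gradient bound of [10]. Assumption 3 makes $\pi$ normalizable and can be enforced by a regularizer (Section 5.2). For an initial point $x_0\in\Sigma$, put

$$Q=2+k+\log d+\beta l+\beta L+\frac1{\beta\mu}+R+\|x_0\|.$$

## 4. The DP-SGD-HT without gradients

**Algorithm 1** DP-SGD-HT [10]

> **Input:** $x_0$, stepsize $\eta$, noise level $\sigma$, batch size $b$, number of iterations $T$
>
> **for** $t=1,\dots,T$: draw a uniform batch $I_t$ of size $b$ and $u_t\sim N(0,\sigma^2\mathbf I)$, and set $x_t=\mathcal H_k\big(x_{t-1}-\eta(\nabla f_{I_t}(x_{t-1})+u_t)\big)$
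>
> **Output:** $x_T$

Put $V=\beta(f-f(0))$ and $h=\eta/\beta$. The update becomes

$$x_t=\mathcal H_k\big(x_{t-1}-h\nabla V_{I_t}(x_{t-1})+\xi_t\big),\qquad \xi_t\sim N(0,2h\mathbf I). \tag{2}$$

One iteration counts as time $h$. Let $P^{[s]}$ be the kernel of $s/h$ iterations. Let $P_0^{[s]}$ be the corresponding kernel of the *free chain* $X_t=\mathcal H_k(X_{t-1}+\xi_t)$. Almost surely there are no ties, and every state after the first has exactly $k$ nonzero entries. We consider only such states.

We work in blocks of time $\tau$, a multiple of $h$, where

$$h\le\tau^{10},\qquad \tau\le Q^{-C_0}. \tag{3}$$

Let $\Lambda=Q\log(1/\tau)$, and write $a\lesssim a'$ for $a\le\Lambda^Ca'$. The absolute constant $C_0$ is chosen last, so that each quantity below that is $\lesssim\tau^c$ is as small as needed.

Let $\Xi$ be the largest $|\xi_{t,i}|$ in a block. It has order $\sqrt{h\log(d/h)}$ by the Gaussian tail bound. Thus $\|\Xi\|_{L^4}\lesssim\tau^5$, and $\mathbb P(\Xi>\omega)\le\tau^{10}$ for some $\omega\lesssim\tau^5$.

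### 4.1. The discarded noise

Given the final state, almost all the noise that HT has discarded averages to zero. This is the reason that a Gibbs measure appears.

**Lemma 4.1.** *Start the free chain at $x$. Let $mh\le\tau$ and $W=\sum_{t\le m}\xi_t$. For every coordinate $i$,*

$$\big|E[W_i\mid X_m]-(X_{m,i}-x_i)\big|\le\mathbb I(x_i\ne0)\,E[\Xi\mid X_m].$$

*Proof.* With $Y_t=X_{t-1}+\xi_t$, telescoping gives

$$W_i-(X_{m,i}-x_i)=\sum_{t=1}^mY_{t,i}\,\mathbb I(X_{t,i}=0).$$

For $0\le t'<t\le m$, let $\mathcal A$ be the event that $t'$ and $t$ are consecutive zeros of the sequence $X_{\cdot,i}$. Negate $\xi_{t'+1,i},\dots,\xi_{t,i}$, which preserves the law of the noise. If $X_{t',i}=0$, this negates coordinate $i$ during $(t',t]$ and changes no magnitude during that interval. It therefore preserves $\mathcal A$. On $\mathcal A$, it negates $Y_{t,i}$ and leaves $X_t,\dots,X_m$ unchanged. Hence $E[Y_{t,i}\mathbb I(\mathcal A)\mid X_m]=0$.

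The only remaining term is the first zero, when $x_i\ne0$. At that time $i$ leaves the support and some $j$ with $X_{t-1,j}=0$ enters. So $|Y_{t,i}|\le|\xi_{t,j}|\le\Xi$. □

### 4.2. A volume-preserving approximation

Write $x=\sum_{j=1}^k\varsigma_jr_je_{i_j}$, with the terms in uniformly random order. We say that *slot* $j$ has sign $\varsigma_j$, magnitude $r_j>0$ and *label* $i_j$. All Brownian motions below have variance $2t$ at time $t$.

**Definition 3.** A kernel on $\Sigma$ is *admissible of duration $s$* if it acts as follows.

1. The magnitudes follow independent reflected Brownian motions $U_1,\dots,U_k$ on $[0,s]$. Slot $j$ is *hit* if $U_j$ reaches $0$.
2. Given the paths $U$, the label tuple is updated by a stochastic matrix $M_U$. This matrix commutes with permutations of $[d]$ and fixes the labels of slots that are not hit.
3. Hit slots receive independent uniform signs. The others keep their signs.

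**Lemma 4.2.** *An admissible kernel $K$ preserves $\lambda$, and its adjoint $K^*$ with respect to $\lambda$ is admissible. If $y\sim K(x,\cdot)$, then $E[y]=x$ and $\|y-x\|\le2\sum_j\operatorname{osc}U_j$, where $\operatorname{osc}$ is the maximum minus the minimum.*

*Proof.* In slot coordinates, $\lambda$ is $1/k!$ times a product of Lebesgue and counting measures. Reflected Brownian motion is reversible for Lebesgue measure, and time reversal preserves the set of hit slots. The sign update is symmetric. Permutations act transitively on label tuples, so all columns of $M_U$ have the same sum, and $M_U$ is doubly stochastic. Thus $\lambda K=\lambda$, and $K^*$ is obtained by reversing the paths and transposing $M_U$.

A hit slot contributes mean zero. Optional stopping gives $E[U_j(s)\mathbb I(j\text{ not hit})]=r_j$, so $E[y]=x$. Finally, each slot moves by at most $2\operatorname{osc}U_j$. □

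The freedom in $M_U$ matters: we never need to know how labels are exchanged when several coordinates are small at once.

**Lemma 4.3.** *Let $s\in[\tau^2,\tau]$ be a multiple of $h$. There is an admissible kernel $K_s$ of duration $s$ with*

$$\sup_x\mathrm{TV}\big(P_0^{[s]}(x,\cdot),K_s(x,\cdot)\big)\lesssim\tau^2.$$

*Moreover, $\max_{th\le s}\|X_t-x\|$ has $L^4$ norm $\lesssim\sqrt s$.*

*Proof.* Interpolate the noise by a Brownian motion $W(t)$ in $\mathbb R^d$. Let $Y(t)$ follow its increments and be thresholded at multiples of $h$. When labels leave the support, give their slots to the entering labels in uniformly random order.

Let $\rho_j$ be the magnitude in slot $j$. By Tanaka's formula,

$$\rho_j=r_j+B_j+N_j,\qquad B_j=\int\operatorname{sgn}(Y_{i_j})\,dW_{i_j}.$$

The $B_j$ are independent Brownian motions by Lévy's characterization. The process $N_j$ consists of the local time at zero and the upward jumps at replacements. It is nondecreasing, and $\rho_j\le\Xi$ whenever it increases.

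Let $N_j^0(t)=\max_{t'\le t}(-r_j-B_j(t'))_+$. Then $U_j=r_j+B_j+N_j^0$ is a reflected Brownian motion. Since $\rho_j\ge0$, we have $N_j\ge N_j^0$. Evaluating $N_j$ at its last increase gives $N_j\le N_j^0+\Xi$. Hence

$$0\le\rho_j-U_j\le\Xi. \tag{4}$$

A slot changes its label or sign only when $\rho_j\le\Xi$. So $\|X_t-x\|\le2\sum_j\operatorname{osc}U_j+4k\Xi$, which proves the moment bound.

Now split $s=s_1+s_2$ into multiples of $h$, with $s\tau^4\le s_2\le2s\tau^4$.

*First interval.* Let $\mathcal G$ be the event that every slot not hit by time $s_1$ has $N_j(s_1)=0$. If $\Xi\le\omega$ and $\mathcal G$ fails, then $\min_{[0,s_1]}(r_j+B_j)\in(0,\omega]$ for some $j$. Thus $\mathbb P(\mathcal G^c)\lesssim\tau^4$. On $\mathcal G$, slots that are not hit keep their labels and signs.

The coordinate that finally occupies a hit slot has been zero at some time. Otherwise it would have occupied that slot throughout, with $r_j+B_j=\rho_j>0$. Condition on the unsigned paths $|Y_i|$ and the slot assignments, which determine $U$, $\mathcal G$ and the labels. Reflecting $W_i$ after the first zero of $Y_i$ shows that the final signs of the hit slots are independent and uniform.

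Take the new labels to be those of the chain on $\mathcal G$, and the initial labels off $\mathcal G$. Let $M_U$ be their conditional law given $U$. It does not depend on the initial signs, and it commutes with permutations. This defines an admissible kernel of duration $s_1$. By (4), outside an event of probability $\lesssim\tau^4$, its output has the same labels and signs as the chain, and magnitudes within $\omega$.

*Second interval.* Extend the admissible kernel with no further label changes. This adds $N(0,2s_2)$ noise to each support coordinate.

All magnitudes at time $s_1$ exceed $2\Lambda\sqrt{s_2}$, except with probability $\lesssim\sqrt{s_2/s_1}\lesssim\tau^2$. From such a state, the free chain keeps its support except with probability $\lesssim\tau^{10}$, so it performs the same Gaussian convolution up to that error. The two resulting Gaussians are within $\lesssim\omega/\sqrt{s_2}\lesssim\tau^2$ in TV. □

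### 4.3. Overlap of nearby states

**Lemma 4.4.** *There is an absolute constant $C_1$ with the following property. If $\|x-x'\|\le\theta:=\Lambda^{-C_1}\sqrt\tau$, then $\mathrm{TV}(P_0^{[\tau]}(x,\cdot),P_0^{[\tau]}(x',\cdot))\le1/4$. The supports of $x$ and $x'$ may differ.*

*Proof.* **Part I: reflections.** Let $e$ be $\pm e_i$ or $(\pm e_i\pm e_j)/\sqrt2$, with $\langle e,x\rangle>0$. Let $g$ be the reflection in $e^\perp$. For $s\in[\tau/2,\tau]$, put $\nu=P_0^{[s]}(x,\cdot)$. Since $\mathcal H_k$ commutes with $g$, the law started from $gx$ is $g\nu$.

The signed measure $\nu-g\nu$ is odd under $g$ and nonnegative on the half-space $\{\langle e,\cdot\rangle>0\}$. Indeed, this holds initially and is preserved by Gaussian convolution. It is also preserved by $\mathcal H_k$, which maps the half-space into its closure. Therefore, for every $a>0$,

$$\mathrm{TV}(\nu,g\nu)\le\nu\big(0<\langle e,y\rangle\le a\big)+\frac1a\int\langle e,y\rangle\,d\nu(y).$$

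By Lemma 4.1, the integral is at most $\langle e,x\rangle+2E[\Xi]$. The event in the first term forces a magnitude, or a difference of two magnitudes, to be at most $\sqrt2a$. By Lemma 4.3, its probability is $\lesssim a/\sqrt\tau+\tau^2$. Optimizing over $a$ gives

$$\mathrm{TV}(\nu,g\nu)\lesssim\big(\|x-gx\|/\sqrt\tau\big)^{1/2}+\tau^2. \tag{5}$$

**Part II: general pairs.** Put $\gamma=\Lambda^{-C_1}$, and run the two chains for a time $s\in[\gamma\tau,2\gamma\tau]$. The sorted magnitudes of $x$ and $x'$ are within distance $\theta$. By Lemma 4.3, we can couple the resulting states $X,X'$ to have the same multiset of magnitudes, except with probability $\lesssim\sqrt\gamma+\tau^2$. Also $E\|X-X'\|_1\lesssim\sqrt{\gamma\tau}$.

Suppose the multisets agree and $X_i\ne X_i'$. Then some $j$ with $X_j\ne X'_j$ satisfies $|X_j|=|X'_i|$. A signed swap of $i$ and $j$, or a sign change if $j=i$, corrects coordinate $i$. This reflection moves $X$ by at most $2\|X-X'\|_1$. By the triangle inequality, it does not increase $\|X-X'\|_1$.

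At most $2k$ such reflections carry $X$ to $X'$. Apply (5) to each of them over the remaining time $\tau-s$. The total is $\lesssim\gamma^{1/4}+\tau^2$, with an implied exponent independent of $C_1$. Now take $C_1$ large. □

## 5. The DP-SGD-HT

### 5.1. Convergence Guarantee of the DP-SGD-HT

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds under Assumptions 1–3. Let $\zeta\in(0,1)$, $b\ge1$ and $\sigma^2=2/(\beta\eta)$. If*

$$\frac\eta\beta\le\Big(\frac{\zeta\psi}{Q}\Big)^C\qquad\text{and}\qquad\frac{\eta T}\beta\ge\Big(\frac Q{\zeta\psi}\Big)^C, \tag{6}$$

*then the output of Algorithm 1 satisfies $\mathrm{TV}(\mathrm{Law}(x_T),\pi)\le\zeta$.*

*Proof.* Let $\tau_0=(\zeta\psi/Q)^{C_0}$, and choose a multiple $\tau\in[\tau_0/2,\tau_0]$ of $h$. For large $C$, condition (3) holds. With $K=K_\tau$, define

$$Z(x)=\int e^{-(V(y)-V(x))/2}K(x,dy),\qquad \tilde P(x,dy)=\frac{e^{-(V(y)-V(x))/2}}{Z(x)}K(x,dy).$$

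Define $Z^*$ in the same way from $K^*$.

**Part I: one block of the algorithm is close to $\tilde P$.** Fix $x$, and let $q(y)=1-\frac12\langle\nabla V(x),y-x\rangle$. Taylor's theorem gives

$$\big|e^{-(V(y)-V(x))/2}-q(y)\big|\le CQ^2\|y-x\|^2e^{Q\|y-x\|}.$$

By Lemma 4.2, $y-x$ has mean zero and Gaussian tails at scale $k\sqrt\tau$, under both $K$ and $K^*$. Hence

$$|Z-1|+|Z^*-1|\lesssim\tau,\qquad\Big\|\frac{d\tilde P(x,\cdot)}{dK(x,\cdot)}-q\Big\|_{L^2(K(x,\cdot))}\lesssim\tau. \tag{7}$$

In particular, $\mathrm{Hel}^2(\tilde P(x,\cdot),K(x,\cdot))\lesssim\tau$.

Next let $m=\tau/h$. Run the free chain, draw the batches independently of it, and put $g_t=\nabla V_{I_t}(X_{t-1})$. The density of $P^{[\tau]}(x,\cdot)$ with respect to $P_0^{[\tau]}(x,\cdot)$ is $p=E[\mathcal E\mid X_m]$, where

$$\mathcal E=\exp\Big(-\frac M2-\frac h4\sum_{t\le m}\|g_t\|^2\Big),\qquad M=\sum_{t\le m}\langle g_t,\xi_t\rangle.$$

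The variable $M$ is sub-Gaussian with variance proxy $2Q^2\tau$, so $\|\mathcal E-1+M/2\|_{L^2}\lesssim\tau$. Averaging over the batches turns $M$ into $\sum_t\langle\nabla V(X_{t-1}),\xi_t\rangle$. By martingale orthogonality and Lemma 4.3, this sum is within $\lesssim\tau$ of $\langle\nabla V(x),W\rangle$ in $L^2$. Conditioning on $X_m$ and applying Lemma 4.1 gives $\|p-q\|_{L^2}\lesssim\tau$.

Let $\bar q$ be $q$ clipped to $[1/2,2]$. Since $|q-\bar q|\le2|q-1|^2$, both $L^2$ estimates also hold with $\bar q$. We have $(\sqrt p-\sqrt{\bar q})^2\le2(p-\bar q)^2$, and likewise for the density of $\tilde P$. By Lemma 4.3, the measures $\bar qP_0^{[\tau]}(x,\cdot)$ and $\bar qK(x,\cdot)$ are within $\lesssim\tau^2$ in $\mathrm{Hel}^2$. The triangle inequality now yields

$$\sup_x\mathrm{Hel}^2\big(P^{[\tau]}(x,\cdot),\tilde P(x,\cdot)\big)\lesssim\tau^2. \tag{8}$$

**Part II: approximate invariance.** Let $\tilde\pi\propto Z\pi$. By (7), $\mathrm{TV}(\tilde\pi,\pi)\lesssim\tau$. Since $\lambda(dx)K(x,dy)=\lambda(dy)K^*(y,dx)$, we have

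$$\frac{d(\tilde\pi\tilde P)}{d\tilde\pi}=\frac{Z^*}{Z}.$$

Let $\mathcal B$ be the set of states with some magnitude at most $\Lambda\sqrt\tau$. The kernels $K$ and $K^*$ agree on paths with no hit, and from outside $\mathcal B$ a hit has probability $\lesssim\tau^{10}$. Together with (7), this gives

$$|Z^*/Z-1|\lesssim\tau\,\mathbb I_{\mathcal B}+\tau^2. \tag{9}$$

Since $V$ is $Q$-Lipschitz, each support coordinate has conditional density at most $Q$ under $\pi$. Thus $\pi(\mathcal B)\lesssim\sqrt\tau$, and

$$\mathrm{TV}(\tilde\pi\tilde P,\tilde\pi)\lesssim\tau^{3/2}. \tag{10}$$

**Part III: small dissipation implies closeness to $\tilde\pi$.** For a law $\nu=u\tilde\pi$ of finite relative entropy, put

$$\mathcal D(\nu)=\mathrm{KL}(\nu\|\tilde\pi)-\mathrm{KL}(\nu\tilde P\|\tilde\pi\tilde P).$$

We claim that

$$\mathrm{TV}(\nu,\tilde\pi)\lesssim\psi^{-1}\sqrt{\mathcal D(\nu)/\tau}. \tag{11}$$

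Let $v=d(\nu\tilde P)/d(\tilde\pi\tilde P)$ and $\Gamma=\tilde\pi(dx)\tilde P(x,dy)$. Then $\mathcal D(\nu)=\mathrm{KL}(u(x)\Gamma\,\|\,v(y)\Gamma)$. By Pinsker's inequality, the function $D(x)=\int|u(x)-v(y)|\tilde P(x,dy)$ satisfies $\int D\,d\tilde\pi\le\sqrt{2\mathcal D(\nu)}$.

If $\|x-x'\|\le\theta$, then $\tilde P(x,\cdot)$ and $\tilde P(x',\cdot)$ share mass at least $1/2$, by Lemmas 4.3 and 4.4 and (7). Integrating the triangle inequality over this common mass gives

$$|u(x)-u(x')|\le2\big(D(x)+D(x')\big). \tag{12}$$

Tile $\Sigma$ by the $k$-dimensional cubes $\Delta$ of the grid $\theta'\mathbb Z^d$, where $\theta'=\theta/(2\sqrt k)$. A facet $F$ lies in either $2$ or $2(d-k+1)$ cubes. Their union has diameter at most $\theta$, and $e^{-V}$ varies on it by a factor of at most $2$.

Let $u_\Delta,D_\Delta$ be Lebesgue averages over $\Delta$, and let $u_F$ be the mean of $u_\Delta$ over $\Delta\supset F$. Averaging (12) gives

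$$\int_\Delta|u-u_\Delta|\,d\pi\le C\int_\Delta D\,d\pi,\qquad\sum_{\Delta\supset F}|u_\Delta-u_F|\le4\sum_{\Delta\supset F}D_\Delta. \tag{13}$$

No factor of $d$ appears here. The step function $\bar u$, equal to $u_\Delta$ on $\Delta$, satisfies

$$\psi\inf_t\int|\bar u-t|\,d\pi\le\frac2{\theta'}\sum_F\sum_{\Delta\supset F}\pi(\Delta)\,|u_\Delta-u_F|. \tag{14}$$

To see this, truncate all $u_\Delta$ and $u_F$ at a common level. Apply Definition 2 to the function given on $\Delta$ by

$$\chi_a\cdot\Big(u_\Delta+\sum_{F\subset\Delta}(u_F-u_\Delta)\big(1-\operatorname{dist}(\cdot,F)/a\big)_+\Big).$$

Here $\chi_a$ is a $1/a$-Lipschitz cutoff that vanishes within distance $2a$ of the $(k-2)$-dimensional faces and equals $1$ beyond $3a$. For $k=1$, take $\chi_a=1$. The pieces agree on common faces, and the cutoff contributes $O(a)$ to the gradient integral. Letting $a\to0$ and then removing the truncation proves (14).

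Each cube has $2k$ facets, and $\pi,\tilde\pi$ agree within a factor of $2$. Hence (13) and (14) give $\inf_t\int|u-t|\,d\tilde\pi\lesssim\psi^{-1}\sqrt{\mathcal D(\nu)/\tau}$. Since $\int u\,d\tilde\pi=1$, this proves (11).

**Part IV: summing the dissipation.** Fix $x$ with $\|x\|\lesssim1$. Let $\nu_j=\tilde P^j(x,\cdot)$ and $H_j=\mathrm{KL}(\nu_j\|\tilde\pi)$.

Assumptions 1 and 3 give $\|y\|/Q-2Q^2\le V(y)\le Q\|y\|$ on $\Sigma$. Since $\log\binom dk\le Q^2$, it follows that $\log\int e^{-V}d\lambda\lesssim1$. The density of $K(x,\cdot)$ with respect to $\lambda$ is at most $k!\,\tau^{-k/2}$. Hence $H_1\lesssim1$.

Let $j_0=\lceil\tau^{-1/2}\rceil$. By (7), $\tilde P^{j_0}$ and $K^{j_0}$ are within $\lesssim\sqrt{j_0\tau}$ in TV from every state. Under $K^{j_0}$ the magnitudes are reflected Brownian motions at time $j_0\tau$, so $\mathcal B$ has probability $\lesssim j_0^{-1/2}$. Thus $\nu_j(\mathcal B)\lesssim\tau^{1/4}$ for $j\ge j_0$.

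Sum the identity

$$H_{j+1}=H_j-\mathcal D(\nu_j)+\int\log(Z^*/Z)\,d\nu_{j+1}$$

over $1\le j\le J:=\lceil\tau^{-5/4}\rceil$. By (9),

$$\sum_{j=1}^J\mathcal D(\nu_j)\lesssim1+j_0\tau+J\tau^{5/4}\lesssim1.$$

So some $j\le J$ has $\mathcal D(\nu_j)\lesssim\tau^{5/4}$, and (11) gives $\mathrm{TV}(\nu_j,\tilde\pi)\lesssim\tau^{1/8}/\psi$. By (10), the remaining blocks add $\lesssim J\tau^{3/2}\lesssim\tau^{1/4}$. By (8), replacing $\tilde P$ with the algorithm adds $\lesssim\sqrt{J\tau^2}\lesssim\tau^{3/8}$. Therefore

$$\mathrm{TV}\big(P^{[J\tau]}(x,\cdot),\pi\big)\lesssim\tau^{1/8}/\psi. \tag{15}$$

**Part V: uniformity in $T$.** Write one step of (2) as $x^+=\mathcal H_k(x+z)$, and let $N=\|\mathcal H_{2k}(z)\|$. Restricting to the union of the supports of $x$ and $x^+$ gives

$$\|x^+\|^2\le\|x\|^2+2\langle x,z\rangle+N^2,\qquad\|x^+-x\|\le2N.$$

Also $N\le\sqrt{2k}\|\xi\|_\infty+hQ$, so $E[N^2e^{2N}]\le ChQ^2$.

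Let $\varphi(x)=\sqrt{1+\|x\|^2}$. By concavity of the square root, its expected increment is at most $(-h\langle x,\nabla V(x)\rangle+ChQ^2)/\varphi(x)$. This is at most $-h/(2Q)$ when $\|x\|\ge CQ^3$, and at most $ChQ^2$ always. With $a=c/Q^3$, a second-order expansion of the exponential gives

$$E\,e^{a\varphi(x^+)}\le\Big(1-\frac{ah}{4Q}\Big)e^{a\varphi(x)}+Ch.$$

Thus $\sup_tE\,e^{a\varphi(x_t)}\le CQ^4$. In particular, for each $t$ we have $\|x_t\|\lesssim1$ with probability at least $1-\tau$.

Condition (6) ensures $T>Jm$. Apply (15) from the state $x_{T-Jm}$. The total error is at most $\Lambda^C\tau^{1/8}/\psi$, which is at most $\zeta$ for large $C_0$. □

**Remark 5.2.** The stepsize must depend on $d$. Shifting a Gaussian decreases the mass of a centered interval, so $\mathbb P(\|x_T\|_\infty\le t)\le\mathbb P(|\xi_{1,1}|\le t)^d$. Hence $\|x_T\|_\infty\ge\sqrt{2h\log d}$ with probability tending to $1$ as $d\to\infty$. If $f$ is a fixed function of $\|x\|$, the law of $\|x\|$ under $\pi$ does not depend on $d$. The TV error then tends to $1$ whenever $d\to\infty$ and $h\log d\to\infty$.

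The same selection effect is missing from the estimate $E\|\pi_{\mathcal I}(u_t)\|^2\le3k\sigma^2$ in the proof of [10, Theorem 4.2], where the set $\mathcal I$ depends on $u_t$. We do not use that theorem.

### 5.2. Differential Privacy Guarantee of the DP-SGD-HT

Privacy requires a lower bound on $\psi$ for every dataset. We first relate $\psi$ to swaps between supports. Put $w(A)=\int_{\mathbb R^A}e^{-V}$. Let $\psi_{\rm sw}$ be the largest number in $[0,1]$ such that, for all real numbers $c_A,c_{A^-}$,

$$\psi_{\rm sw}\inf_t\sum_{|A|=k}w(A)|c_A-t|\le\sum_{|A^-|=k-1}w(A^-)\sum_{A\supset A^-,\,|A|=k}|c_A-c_{A^-}|. \tag{16}$$

**Lemma 5.3.** *If Assumptions 1–3 hold and $f$ is convex on each $\mathbb R^A$ with $|A|=k$, then $\psi\ge Q^{-C}\psi_{\rm sw}$.*

*Proof.* We use the theorem of Kannan, Lovász and Simonovits [7] in its functional form: every log-concave law $\nu$ on $\mathbb R^k$ satisfies

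$$\inf_t\int|g-t|\,d\nu\le C\int\|x\|\,d\nu\int\|\nabla g\|\,d\nu.$$

Under $\pi$ conditioned on $\mathbb R^A$, integration by parts gives $E\langle x,\nabla V\rangle=k$. Since $\langle x,\nabla V\rangle\ge\|x\|/Q-2Q^2$, we get $E\|x\|\le3Q^3$.

Given $g$, let $G_A=\int_{\mathbb R^A}\|\nabla g\|e^{-V}$. With weight $e^{-V}$, let $c_A$ be a median of $g$ on $\mathbb R^A$, and let $c_{A^-}$ be its mean on $\mathbb R^{A^-}$. Then

$$\int_{\mathbb R^A}|g-c_A|e^{-V}\le CQ^3G_A.$$

Integrating the derivative of $|g-c_A|e^{-V}$ along the coordinate in $A\setminus A^-$ gives

$$w(A^-)|c_A-c_{A^-}|\le\int_{\mathbb R^A}\big(\|\nabla g\|+Q|g-c_A|\big)e^{-V}\le CQ^4G_A.$$

Sum both bounds and apply (16), noting that each $A$ has $k$ subsets $A^-$. □

Now let $f_z=\ell_z+f_0$. The losses $\ell_z:\mathbb R^d\to[0,1]$ may be nonconvex, and their gradients are bounded by $l_0$ and are $L_0$-Lipschitz. The regularizer is $f_0(x)=2l_0\,\phi(\|x\|-R_0)$, where $R_0\ge1$, $\phi(0)=0$ and $\phi'(t)=\min\{t_+,1\}$. It vanishes on the ball of radius $R_0$. Both $f$ and $f_0$ satisfy Assumptions 1–3 with $l=3l_0$, $L=L_0+2l_0$, $\mu=l_0$ and $R=R_0+1$.

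**Theorem 5.4.** *In this setting, every dataset has $\psi\ge\psi_0:=e^{-\beta}Q^{-C}$. Choose $x_0$ independently of the data, and let*

$$\beta=\frac{n\epsilon}{2},\qquad \sigma^2=\frac{4}{n\epsilon\eta}.$$

*If (6) holds with $\psi_0$ in place of $\psi$ and with $\zeta=\delta/(1+e^\epsilon)$, then $x_T$ is $(\epsilon,\delta)$-DP. In particular, the same $\eta$ and $\sigma$ work for every larger $T$.*

*Proof.* First take $f=f_0$, so that $w(A)=w_{|A|}$ depends only on $|A|$. The ratio $w_{k-1}/w_k$ is the density at $0$ of one support coordinate. That density is maximal at $0$ and has first absolute moment at most $3Q^3$. Markov's inequality gives $w_{k-1}/w_k\ge c/Q^3$.

Join two independent uniform supports $A,A'$ by a uniformly random shortest sequence of swaps. There are at most $k$ swaps, and each is uniformly distributed by symmetry. Hence $E|c_A-c_{A'}|\le2k\,E|c_A-c_{A^-}|$, where $A^-$ is a uniform $(k-1)$-subset of $A$. This gives (16) with constant $w_{k-1}/(2w_k)$. By Lemma 5.3, the Cheeger constant for $f_0$ is at least $Q^{-C}$.

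The losses multiply the unnormalized density $e^{-\beta f_0}$ by a factor in $[e^{-\beta},1]$, so $\psi\ge\psi_0$.

Changing one example changes $f$ by at most $1/n$, so $\pi_S\le e^{2\beta/n}\pi_{S'}=e^\epsilon\pi_{S'}$. By Theorem 5.1,

$$\mathbb P_S[x_T\in O]\le e^\epsilon\pi_{S'}(O)+\zeta\le e^\epsilon\,\mathbb P_{S'}[x_T\in O]+(1+e^\epsilon)\zeta.\qquad\square$$

### 5.3. The Utility Bound of the DP-SGD-HT

**Theorem 5.5.** *Under the conditions of Theorem 5.1, let $x^*$ be a global minimizer of Problem (1). With probability at least $1-p-\zeta$,*

$$f(x_T)-f(x^*)\le\frac2\beta\Big(k\log(dQ^4)+\log\frac1p\Big).$$

*In the setting of Theorem 5.4, the excess risk is therefore $O\big((k\log(dQ)+\log(1/p))/(n\epsilon)\big)$.*

*Proof.* Let $\bar V=V-V(x^*)$. Assumptions 1 and 3 give $(\|x\|-R)_+/Q\le\bar V(x)\le Q\|x-x^*\|$ on $\Sigma$. Hence

$$\int e^{-\bar V/2}d\lambda\le\sqrt e\,d^k(4Q\sqrt k)^k,\qquad\int e^{-\bar V}d\lambda\ge(2/Q)^k.$$

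Thus $E_\pi e^{\bar V/2}\le(dQ^4)^k$. Apply Markov's inequality and Theorem 5.1. □

**Corollary 5.5.1** (Computational Complexity). *With $b=1$ and the largest stepsize allowed by (6), the conclusions of Theorems 5.1 and 5.5 hold after $(Q/(\zeta\psi))^{O(1)}$ single-example gradient evaluations.*

## 6. Linear Regression

We now exhibit a model in which $1/\psi$ is polynomial and $\pi$ identifies the true support. Let $x^*$ have exactly $k$ nonzero entries, with magnitudes in $[1/2,1]$. Let the features $a_z\in[-1,1]^d$ satisfy

$$\tfrac34\|v\|^2\le\frac1n\sum_z\langle a_z,v\rangle^2\le\tfrac54\|v\|^2\qquad\text{whenever }\|v\|_0\le2k. \tag{17}$$

Let $f_z(x)$ be the Huber loss of the residual $t=\langle a_z,x-x^*\rangle$. It equals $t^2/2$ for $|t|\le11k$ and continues linearly beyond that.

**Theorem 6.1.** *Take $\beta=200\log d$, $x_0=0$ and any batch size. For a suitable stepsize, Algorithm 1 is within $\zeta$ of $\pi$ in TV after $(d/\zeta)^{O(1)}$ iterations. Its output has the support of $x^*$ with probability at least $1-d^{-3}-\zeta$.*

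*Proof.* We use a canonical-path argument in the style of [21]. Let $q$ be the untruncated least-squares objective, and let $x^A$ be its minimizer on $\mathbb R^A$, for $|A|\le k$.

Since $q(x^A)\le q(0)$, we have $\|x^A-x^*\|^2\le5k/3$. So $f=q$ within distance $6\sqrt k$ of $x^A$ in $\mathbb R^A$. Beyond that distance, convexity gives $f(x)-q(x^A)\ge\frac94\sqrt k\,\|x-x^A\|$. This has two consequences:

- Assumption 3 holds with $\mu=1$ and $R=9\sqrt k$, so $Q\le d^C$.
- The integral $\int_{\mathbb R^A}e^{-\beta f}$ is between one and two times the Gaussian integral $\int_{\mathbb R^A}e^{-\beta q}$.

Let $A^*$ be the support of $x^*$, and take $A\ne A^*$ of size $k$. Let $v$ be the restriction of $x^*$ to $A^*\setminus A$, and put $s^2=\|v\|^2/|A^*\setminus A|\in[1/4,1]$. The normal equations and (17) give

$$\|(x^A-x^*)_A\|\le\|v\|/3,\qquad-\langle\nabla q(x^A),v\rangle\ge\tfrac34\|v\|^2.$$

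Hence some $j\in A\setminus A^*$ has $|x^A_j|\le s/3$, and some $i\in A^*\setminus A$ has $|\partial_iq(x^A)|\ge3s/4$.

Put $A^-=A\setminus\{j\}$ and $A'=A^-\cup\{i\}$. Passing from $A$ to $A^-$ raises the minimum of $q$ by at most $5s^2/72$. Passing from $A$ to $A'$ lowers it by at least $(9/40-5/72)s^2\ge1/28$. Adding one coordinate multiplies the Gram determinant by a factor in $[3/4,5/4]$. Therefore

$$w(A')\ge d^5w(A),\qquad w(A^-)\ge d^{-C}w(A).$$

The map $A\mapsto A'$ defines a tree rooted at $A^*$ with at most $d^2$ children per vertex. The subtree at $A$ has weight at most $w(A)/(1-d^{-3})$. In particular, $\pi(\mathbb R^{A^*})\ge1-d^{-3}$, and

$$\sum_Aw(A)|c_A-c_{A^*}|\le2\sum_{A\ne A^*}w(A)\big(|c_A-c_{A^-}|+|c_{A'}-c_{A^-}|\big).$$

Each pair of sets on the right occurs at most $d$ times, so $\psi_{\rm sw}\ge d^{-C}$. Lemma 5.3 and Theorem 5.1 complete the proof. □

## 7. Conclusions

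For small stepsizes, DP-SGD-HT implements the exponential mechanism on the $k$-sparse vectors, at inverse temperature $2/(\eta\sigma^2)$. The underlying reason is that the noise discarded by hard thresholding cancels by sign symmetry. This gives global utility without RSC, and last-iterate privacy with noise independent of the running time.

We have not optimized the exponent in Theorem 5.1, and the burn-in period of Theorem 5.4 is exponential in $n\epsilon$ because it covers every dataset. We leave the sharp discretization rate open.
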